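# Exact Resolution Limits for Dynamic Dependence Estimation over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct dependence in a nonstationary network time series is measured by inverting a local spectral matrix. The spectrum may, however, stay constant for only $m$ wavelet coefficients at a time, far fewer than the number $d$ of neighbours of a node. We determine what can then be estimated, for a known network and spectra with eigenvalues in $[1/B,1]$. Put $\varrho=(\sqrt B-1)/(\sqrt B+1)$. Given $N=\lfloor d^a\rfloor$ stationary blocks, with $a$ not an integer, the minimax error for a time-averaged precision entry converges as $d\to\infty$ to
$$\tfrac12(B-1)\,\varrho^{\min(m,\lceil a\rceil)}.$$
The limit is never below $\frac12(B-1)\varrho^m$, however fast $N$ grows. The sign of a partial coherence that stays above $\kappa$ or below $-\kappa$ can be found from polynomially many blocks if $\kappa>2\varrho^{m+1}/(1+\varrho^{2m+2})$. Below this threshold, exponentially many in $d$ are needed. Both barriers follow from a structural theorem: two eigenvalue distributions that share $m$ moments can be approximated by ensembles of covariance matrices under which $m$ Gaussian observations have *exactly* the same law. It follows that in high dimension the least possible bias for any continuous function of a covariance matrix equals its error of best polynomial approximation of degree $m$.

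*Keywords:* graphs; minimax estimation; nonstationary time series; partial coherence; partial identification

# 1 Introduction

Brain signals, climate records and financial volatilities are often recorded at the nodes of a network, and the dependence between nodes changes during the record. Interest usually centres on the direct dependence along an edge, which is read from the inverse of a local spectral matrix.

Jiménez-Varón, Knight & Nunes (2026) recently proposed a multiscale framework for this problem on a known network, called Net-LSW. It builds on the locally stationary models of Dahlhaus (1997), Nason et al. (2000) and Park et al. (2014). Their asymptotic theory fixes the number of nodes and lets the smoothing window grow. Their data lie in the opposite regime. There are 83 banks, and the recommended window of 121 days holds about $121/2^j$ non-redundant wavelet coefficients at scale $j$.

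A longer window may straddle changes in dependence. Averaging the periodogram and then inverting it estimates the inverse of an average spectrum, which is not the average direct dependence. Inverting first is impossible when a stationary stretch holds fewer coefficients than a node has neighbours. How long, then, must the dependence stay constant for it to be estimable?

To our knowledge, existing theory does not answer this. Basu & Subba Rao (2023) define graphical models for general nonstationary series and assume local stationarity when learning them. Tran et al. (2020) study graph selection in the block model used below, and require blocks longer than three times the degree. Kong & Valiant (2017, 2018) estimate spectral and regression functionals from fewer observations than variables, but all their observations share one covariance matrix. With many short blocks we face incidental parameters (Neyman & Scott 1948). For discrete data these are known to cause partial identification (Chernozhukov et al. 2013), and $m$ Bernoulli trials reveal exactly $m$ moments of a mixing law (Tian et al. 2017). The latter fact is immediate, because the likelihood is a polynomial of degree $m$. Gaussian likelihoods have no such form.

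Our first contribution is to prove that the same barrier nevertheless holds for Gaussian covariance matrices in high dimension (Theorem 4.1). The equality of laws is exact, so it persists for any number of blocks.

Our second contribution solves the estimation problem for large degree, with sharp constants. Theorem 5.1 gives the limiting minimax error. Theorem 5.2 gives the number of blocks needed to find the sign of a partial coherence. As the signal weakens, this number passes through the orders $1,d,\dots,d^{m-1}$ and then becomes exponential, and every threshold is explicit. The barrier is already present at degree $m+1$ (Proposition 5.2).

Several ingredients are borrowed. Combining polynomial approximation with products of independent outer products is the method of Kong & Valiant (2017, 2018). The use of its dual, moment matching, for lower bounds goes back to Lepski et al. (1999). Verzelen & Gassiat (2018) and Kong & Valiant (2018) prove approximate indistinguishability in regression with an unknown covariance, and Proposition 4.1 is in that spirit. The main new step is the exact cancellation in Theorem 4.1.

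Section 2 collects background and Section 3 defines the model. Section 4 states the structural results, Section 5 the estimation results, and Section 6 discusses their scope. Proofs are in the Supplementary Material that follows.

# 2 Background

## 2.1 Network and Matrix Notation

A network is a graph $\mathcal G=(\mathcal N,\mathcal E)$ on $n$ nodes, and $\mathrm{ne}(p)$ is the set of neighbours of $p$. Fix $B>1$ and put $\mathcal I=[1/B,1]$. Let $\mathcal S_k$ be the set of real symmetric $k\times k$ matrices with spectrum in $\mathcal I$. For matrices, $\|\cdot\|$ is the operator norm. We write $\mu(F)=\int F\,d\mu$.

For a measure $\nu$ on $\mathcal S_k$, put
$$P_\nu=\int N_k(0,S)^{\otimes m}\,\nu(dS).$$
If $\nu$ is a probability measure, this is the law of $m$ observations that share one random covariance matrix. The squared Hellinger distance is $H^2=\int(\sqrt{p_0}-\sqrt{p_1})^2$. It is subadditive over products, and $H$ bounds the total variation distance.

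Unless stated otherwise, positive constants $c,C$ do not depend on the number of nodes, the degree, the matrix dimension or the number of blocks.

## 2.2 Brief Review of Polynomial Approximation

For continuous $F$ on $\mathcal I$, let $E_r(F)$ be the uniform distance from $F$ to the polynomials of degree at most $r$. We use two theorems of Chebyshev (Achieser 1956, Chapter II). First, the error of the best polynomial takes the values $\pm E_r(F)$ alternately at $r+2$ points. Second,
$$e_r:=E_r(1/x)=\frac{B-1}{2}\,\varrho^r,\qquad \varrho=\frac{\sqrt B-1}{\sqrt B+1}.$$

The divided difference on $r+2$ points annihilates polynomials of degree at most $r$, and its coefficients alternate in sign. Normalize its positive and negative parts. This gives finitely supported probability measures $\mu_0,\mu_1$ on $\mathcal I$ with the same first $r$ moments and
$$\mu_1(F)-\mu_0(F)=2E_r(F).\tag{1}$$

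There is also a relative version. Let $\mathcal T_r$ be the Chebyshev polynomial of degree $r$, let $y(x)=(B+1-2Bx)/(B-1)$, and put
$$\kappa_r=\frac1{\mathcal T_{r+1}(y(0))}=\frac{2\varrho^{r+1}}{1+\varrho^{2r+2}},\qquad P_r^*(x)=\frac{1-\kappa_r\mathcal T_{r+1}(y(x))}{x}.$$
Then $P_r^*$ is a polynomial of degree $r$, and $|1-xP_r^*(x)|\le\kappa_r$ on $\mathcal I$. The bound is attained with alternating signs at $r+2$ points. The same construction therefore gives finitely supported $\mu_0,\mu_1$ with the same first $r$ moments and
$$\frac{\mu_1(1/x)-\mu_0(1/x)}{\mu_1(1/x)+\mu_0(1/x)}=\kappa_r.\tag{2}$$

# 3 Block-Stationary Wavelet Process over a Network

We use a decimated counterpart of the Net-LSW process, with no smoothness assumption.

**Definition 3.1.** *Let $\{\psi_{j,l}\}$ be an orthonormal discrete wavelet basis of $\mathbb R^T$, and let*
$$\mathbf X_t=\sum_{j,l}\psi_{j,l}(t)\,\mathbf d_{j,l},\qquad \mathbf d_{j,l}\sim N_n(0,S_{j,l})\ \text{independently}.$$
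*Each spectrum $S_{j,l}$ belongs to $\mathcal S_n$, and its inverse vanishes at every pair of distinct non-adjacent nodes of a known network $\mathcal G$. Fix a scale and a window of $Nm$ locations, divided into $N$ known blocks of length $m$. The process is **block-stationary** on this window if the spectrum is constant within each block.*

The precision matrix of the whole record is $\sum_{j,l}\psi_{j,l}\psi_{j,l}^\top\otimes S_{j,l}^{-1}$. Series at non-adjacent nodes are therefore conditionally independent given all the other series.

The wavelet transform recovers the coefficients exactly. Those outside the window carry no information about the spectra inside it. The data thus reduce to independent vectors
$$Y_{b,1},\dots,Y_{b,m}\sim N_n(0,S_b),\qquad b=1,\dots,N,$$
with no relation imposed between $S_1,\dots,S_N$.

**Definition 3.2.** *Write $\Theta_b=S_b^{-1}$. For an edge $(p,q)$, the partial coherence in block $b$ and the two window averages are*
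$$\eta_b=-\frac{[\Theta_b]_{pq}}{\sqrt{[\Theta_b]_{pp}[\Theta_b]_{qq}}},\qquad \bar\Theta=\frac1N\sum_b[\Theta_b]_{pq},\qquad\bar\eta=\frac1N\sum_b\eta_b.$$
*The minimax error is*
$$R(d,m,N)=\sup_{\mathcal G,(p,q)}\ \inf_{\widehat\Theta}\ \sup_{S_1,\dots,S_N}\mathbb E|\widehat\Theta-\bar\Theta|,$$
*where $\mathcal G$ ranges over networks of maximum degree at most $d$. Define $R^\eta(d,m,N)$ in the same way for $\bar\eta$.*

**Remark 1 (Smoothing before inversion).** Take two nodes and spectra with eigenvectors $(1,\pm1)/\sqrt2$. Let one eigenvalue be constant, and let the other alternate between $1/B$ and $1$ over an even number of blocks. The off-diagonal entry of the inverse of the average spectrum then misses $\bar\Theta$ by $(B-1)^2/\{4(B+1)\}$, whatever the value of $m$.

# 4 Indistinguishable Spectral Ensembles

The proofs for this section are in Supplementary Material, Section A.

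**Theorem 4.1 (Exact indistinguishability).** *Let $\mu_0,\mu_1$ be probability measures on $\mathcal I$ with the same first $m$ moments. Let $F$ be continuous on $\mathcal I$ and let $\varepsilon>0$. For all large $k$ there are orthogonally invariant probability measures $\nu_0,\nu_1$ on $\mathcal S_k$ such that*
$$P_{\nu_0}=P_{\nu_1}\qquad\text{and}\qquad\int\big|[F(S)]_{11}-\mu_i(F)\big|\,\nu_i(dS)\le\varepsilon,\quad i=0,1.$$

The moment condition cannot be weakened, since $Y_1Y_1^\top\cdots Y_iY_i^\top$ is unbiased for $S^i$ when $i\le m$.

**Remark 2.** Many non-polynomial functions of $S$ have unbiased estimators. A single observation gives $\mathbb E e^{-t|Y|^2/2}=\det(I+tS)^{-1/2}$, and these functions determine every eigenvalue of $S$. The two ensembles must agree on the averages of all such functions at once.

**Corollary 4.1 (Least possible bias).** *Let $\widehat F$ range over all integrable matrix-valued functions of $m$ independent $N_k(0,S)$ observations. For every continuous $F$,*
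$$\lim_{k\to\infty}\ \inf_{\widehat F}\ \sup_{S\in\mathcal S_k}\big\|\mathbb E_S\widehat F-F(S)\big\|=E_m(F).$$

When fewer than $m$ moments agree, the laws can still be made close.

**Proposition 4.1.** *Let $\mu_0,\mu_1$ be finitely supported probability measures on $\mathcal I$ with the same first $r\ge1$ moments, and fix $m$. For all large $k$ there are probability measures $\nu_0,\nu_1$ on $\mathcal S_k$ such that $[S^{-1}]_{11}=\mu_i(1/x)$ almost surely under $\nu_i$, and*
$$H^2(P_{\nu_0},P_{\nu_1})\le C\,(k^{-1}\log^2k)^r.$$

# 5 Precision and Partial Coherence Estimation

The proofs for this section are in Supplementary Material, Section B.

## 5.1 Periodogram Products

For an edge $(p,q)$, put $U=\mathrm{ne}(p)\cup\mathrm{ne}(q)$. This set contains $p$ and $q$ and has at most $2d$ elements. Let $S_{b,U}\in\mathcal S_{|U|}$ be the corresponding submatrix of $S_b$. Rows $p$ and $q$ of $\Theta_b$ vanish outside $U$. By the Schur complement formula, they agree on $U$ with the same rows of $S_{b,U}^{-1}$.

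Let $I_{b,i}$ be the raw periodogram $Y_{b,i}Y_{b,i}^\top$ restricted to $U$. For a polynomial $P(x)=\sum_{i=0}^rc_ix^i$ with $1\le r\le m$, define
$$\widehat\Theta_P=\frac1N\sum_{b=1}^N\sum_{i=1}^rc_i\,[I_{b,1}I_{b,2}\cdots I_{b,i}]_{pq}.\tag{3}$$

**Proposition 5.1.** *The estimator (3) has mean $N^{-1}\sum_b[P(S_{b,U})]_{pq}$ and variance at most $C_P\,d^{r-1}/N$.*

**Remark 3.** The formula for the mean uses only that the factors are independent and unbiased. No matrix is inverted, so indefinite factors such as bias-corrected periodograms are allowed. If the spectra within a block differ from $S_b$ by at most $\delta$ in norm, the mean changes by at most $\delta\sum_ii|c_i|$.

## 5.2 The Minimax Error

**Theorem 5.1 (Exact resolution limit).** *Fix $B>1$ and $m\ge1$.*

*(a) For all $d$, $N$ and $1\le r\le m$, we have $R(d,m,N)\le e_r+C(d^{r-1}/N)^{1/2}$.*

*(b) The error that remains with unlimited data satisfies*
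$$\lim_{d\to\infty}\ \inf_{N\ge1}R(d,m,N)=\frac{B-1}{2}\,\varrho^m.$$

*(c) If $a>0$ is not an integer, then*
$$\lim_{d\to\infty}R(d,m,\lfloor d^a\rfloor)=\frac{B-1}{2}\,\varrho^{\min(m,\lceil a\rceil)}.$$

*The upper bounds are attained by (3), with $P$ a best approximation of $1/x$.*

The geometric rate in (b) does not require a large degree.

**Proposition 5.2 (Finite degree).** *There is $c_B>0$, depending only on $B$, such that for all $m\geq1$ and $d\ge m+1$,*
$$c_B\,m^{-3}\varrho^m\le\inf_NR(d,m,N)\le\tfrac12(B-1)\varrho^m.$$
*If instead $m\ge d+5$, then $R(d,m,N)\to0$ as $N\to\infty$.*

## 5.3 Partial Coherence

Suppose that an edge has a partial coherence of constant sign and of size at least $\kappa$. Finding the sign means testing
$$\eta_b\ge\kappa\ \text{for all }b\qquad\text{against}\qquad\eta_b\le-\kappa\ \text{for all }b.$$
Let $N^*(d,m,\kappa)$ be the smallest $N$ for which, on every network of maximum degree at most $d$, some test has both worst-case error probabilities at most $1/3$.

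**Theorem 5.2 (Sharp thresholds).** *Fix $B$, $m$ and $\kappa>0$. The following hold for all large $d$.*

*(a) If $\kappa_r<\kappa\le\kappa_{r-1}$ for some $1\le r\le m$, then*
$$c\,(d/\log^2d)^{r-1}\le N^*(d,m,\kappa)\le C\,d^{r-1}.$$

*(b) If $\kappa<\kappa_m$, then $e^{cd}\le N^*(d,m,\kappa)\le e^{Cd}$.*

The block length needed for a polynomial sample size is therefore $\log(1/\kappa)/\log(1/\varrho)+O(1)$ as $\kappa\to0$. It depends on neither the degree nor the size of the network.

The average partial coherence obeys the same geometric law as the precision.

**Proposition 5.3.** *For every $m\ge1$,*
$$\kappa_m\le\sup_d\ \inf_NR^\eta(d,m,N)\le\frac{3(m+2)}{(1-\varrho)^2}\,\varrho^{m+1}.$$

# 6 Discussion

The threshold $\kappa_m$ is the classical Chebyshev bound on the relative error of $m+1$ conjugate gradient steps. On a network of large degree, each further coefficient in a stationary block is thus worth one step of an optimal iterative inversion. Further blocks cannot replace that step.

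The limit depends strongly on scale. Suppose that $B=100$ and that dependence stays constant for 121 days at a time. Scales $j=2,3,4,5$ then have $m=30,15,7,3$, and $\kappa_m$ is about $0.004$, $0.08$, $0.39$ and $0.75$. These are worst-case, large-degree figures, and are not an assessment of any particular data set.

Our lower bounds use networks containing cliques and are proved for the decimated model. We have not quantified the convergence in Theorem 5.1(b). The integer cases $a<m$ of Theorem 5.1(c), the case $\kappa=\kappa_m$, and the factor of order $m$ in Proposition 5.3 remain open.

# Supplementary Material

# A Technical proofs for Section 4

**Preliminary notation.** On symmetric $s\times s$ matrices $Z$, let $\partial$ be the matrix of operators $\partial_{uv}=\frac12(1+\delta_{uv})\,\partial/\partial Z_{uv}$. Then
$$\det(\partial)\,e^{\mathrm{tr}(ZQ)}=\det(Q)\,e^{\mathrm{tr}(ZQ)}\tag{4}$$
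for symmetric $Q$. The symmetric Cayley identity (Caracciolo et al. 2013) states that, for index sets $J,J'$ of size $j$,
$$\det(\partial_{J,J'})(\det Z)^u=\pm\,b_j(u)(\det Z)^{u-1}\det Z_{J^c,J'^c},\qquad b_j(u)=\prod_{i=0}^{j-1}\Big(u+\frac i2\Big),\tag{5}$$
with a plus sign when $J=J'$. Taking $j=s$ and differentiating at $u=0$ gives
$$\det(\partial)\log\det Z=(s-1)!\,2^{1-s}/\det Z.\tag{6}$$
Evaluate (6) at the identity, using $\log\det(I+Z)=\sum_{i\geq1}(-1)^{i-1}\mathrm{tr}(Z^i)/i$. This shows that the constant $\det(\partial)\,\mathrm{tr}(Z^s)$ is non-zero.

Call a finite signed measure $\sigma$ on $\mathcal S_k$ **invisible** if $P_\sigma=0$. By characteristic functions, this is equivalent to
$$\int e^{-\mathrm{tr}(SQ)}\,\sigma(dS)=0\quad\text{for all }Q\succeq0\text{ of rank at most }m.\tag{7}$$
In particular, an invisible measure has total mass zero.

Let $\lambda$ be the uniform probability measure on $\mathcal I$. Densities, marginals and $L^p$ norms on $\mathcal I^k$ refer to $\lambda^{\otimes k}$. For a symmetric function $g$ on $\mathcal I^k$, let $[g]$ be the image of $g\lambda^{\otimes k}\otimes\mathrm{Haar}$ under $(x,O)\mapsto O\,\mathrm{diag}(x)O^\top$. Let $g\odot h$ be the average of $g\otimes h$ over all permutations of its arguments. Then
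$$[g]\text{ invisible}\ \Longrightarrow\ [g\odot h]\text{ invisible}.\tag{8}$$
Indeed, $[g\odot h]$ is the image of $[g]\otimes[h]\otimes\mathrm{Haar}$ under $(S,S',O)\mapsto O(S\oplus S')O^\top$. For fixed $O$ the integral (7) factorizes, and the diagonal blocks of $O^\top QO$ have rank at most $m$.

## A.1 Proof of Theorem 4.1

Put $s=m+1$ and assume $\|F\|_\infty\le1$. It suffices to obtain a fixed multiple of $\varepsilon$ in the conclusion. We first build a small invisible measure that moves the eigenvalue distribution in the required direction. We then amplify it.

**Step 1: smoothing.** Replace $\mu_i$ by the law of $(1-t)X_i+tV$, where $X_i\sim\mu_i$ and $V$ is independent, with a smooth density compactly supported in the interior of $\mathcal I$. Then mix with $\lambda$, giving it weight $t$. The first $m$ moments still agree, and for small $t$ each $\mu_i(F)$ changes by at most $\varepsilon$.

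The new densities $f_0,f_1$ are smooth and bounded away from zero. Their difference is compactly supported in the interior of $\mathcal I$, and its moments of orders $0,\dots,m$ vanish. Hence $f_1-f_0=h^{(s)}$ for a smooth $h$ compactly supported in the interior of $\mathcal I$.

**Step 2: an invisible measure in dimension $s$.** Let $\zeta$ be a smooth, compactly supported, orthogonally invariant probability density on the symmetric $s\times s$ matrices. Put $\omega(dZ)=\gamma\,\{\det(\partial)\zeta\}(Z)\,dZ$. Integration by parts gives $\int\mathrm{tr}(Z^i)\,d\omega=0$ for $0\le i<s$. Since $\det(\partial)\,\mathrm{tr}(Z^s)\ne0$, we can choose $\gamma$ so that $\int\mathrm{tr}(Z^s)\,d\omega=(-1)^ss!$.

For small $\tau>0$, let $\sigma$ be the image of $\tau^{-s}h(x)\lambda(dx)\,\omega(dZ)$ under $(x,Z)\mapsto xI+\tau Z$. It is supported in $\mathcal S_s$. It is invisible by (4) and integration by parts, because every $s\times s$ matrix of rank at most $m$ is singular.

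The measure $\sigma$ has a bounded invariant Lebesgue density. Passing to eigenvalues multiplies this by a constant times $\prod_{u<v}|x_u-x_v|$. Hence $\sigma=[g]$ for a bounded symmetric $g$. Let $g_1$ be its one-variable marginal. Computing $\int\mathrm{tr}\,\phi(S)\,d\sigma$ for test functions $\phi$ gives
$$s\,g_1(x)=\tau^{-s}\int\mathrm{tr}\,h(xI-\tau Z)\,\omega(dZ).$$
By Taylor's theorem, this tends uniformly to $h^{(s)}=f_1-f_0$ as $\tau\to0$.

Fix a small $\tau$ and redefine $f_1=f_0+sg_1$. We now have bounded probability densities $f_0,f_1\ge c_0>0$ and an invisible $[g]$ such that
$$f_1-f_0=s\,g_1,\qquad\Big|\int Ff_i\,d\lambda-\mu_i(F)\Big|\le2\varepsilon,$$
where $\mu_i$ again denotes the original measure.

**Step 3: amplification.** Choose a finite-dimensional space $\mathcal V$ of bounded functions containing $1,f_0,f_1$. Let $g'$ be the orthogonal projection of $g$ onto $\mathcal V^{\otimes s}$, and put $g''=g-g'$. By including enough step functions in $\mathcal V$, we ensure that
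$$s^2(2/c_0)^{s/2}\|g''\|_2\le\varepsilon.\tag{9}$$
Both $g'$ and $g''$ are symmetric. Since $1$ and $g_1$ lie in $\mathcal V$, the marginal of $g'$ is $g_1$ and the marginal of $g''$ is zero.

Let $\beta_1,\dots,\beta_L$ be a basis of the mean-zero functions in $\mathcal V$, and put $f_\theta=1+\sum_l\theta_l\beta_l$. Write $f_i=f_{\theta^i}$ and $v=\theta^1-\theta^0$. Let $\chi_0$ be a smooth probability density on $\mathbb R^L$, on whose support $\|\sum_l\theta_l\beta_l\|_\infty\le\min(\varepsilon,c_0/2)$. Put
$$\chi(\theta)=\int_0^1\chi_0(\theta-\theta^0-uv)\,du.$$
On the support of $\chi$, each $f_\theta$ is a probability density bounded below by $c_0/2$. None of these choices depends on $k$. Define
$$G=k\int\chi(\theta)\;g\odot f_\theta^{\otimes(k-s)}\,d\theta.$$
By (8), $[G]$ is invisible. We treat the contributions of $g''$ and $g'$ in turn.

*Contribution of $g''$.* Put $K=g''/f_\theta^{\otimes s}$. Then
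$$g''\odot f_\theta^{\otimes(k-s)}=f_\theta^{\otimes k}\cdot\binom ks^{-1}\sum_{|J|=s}K(x_J).$$
Under $f_\theta^{\otimes k}$ we have $\mathbb E\,K(x_J)K(x_{J'})=0$ whenever $|J\cap J'|\le1$, because $g''$ has zero marginal. The remaining pairs $(J,J')$ form a fraction at most $s^4/k^2$ of all pairs. Also $\mathbb EK^2\le(2/c_0)^s\|g''\|_2^2$. By Cauchy–Schwarz and (9), the contribution of $g''$ to $G$ has $L^1$ norm at most $\varepsilon$.

*Contribution of $g'$.* Expand $g'$ in the basis $1,\beta_1,\dots,\beta_L$ and substitute $1=f_\theta-\sum_l\theta_l\beta_l$. In multi-index notation,
$$g'=\sum_{|\alpha|\le s}a_\alpha(\theta)\;\beta^{\odot\alpha}\odot f_\theta^{\otimes(s-|\alpha|)},$$
where the $a_\alpha$ are polynomials. Terms with $|\alpha|\ge2$ have zero marginal. Comparing marginals shows that $a_0=0$ and that the coefficients with $|\alpha|=1$ are $v_1,\dots,v_L$. Furthermore,
$$\partial_\theta^\alpha f_\theta^{\otimes k}=k(k-1)\cdots(k-|\alpha|+1)\;\beta^{\odot\alpha}\odot f_\theta^{\otimes(k-|\alpha|)}.$$
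The terms with $|\alpha|=1$ therefore contribute
$$\int\chi(\theta)\;v\cdot\nabla_\theta f_\theta^{\otimes k}\,d\theta=\pi_1-\pi_0,\qquad\pi_i=\int\chi_0(\theta)f_{\theta^i+\theta}^{\otimes k}\,d\theta.$$
For $|\alpha|\ge2$, integrate by parts in $\theta$ and use $\|f_\theta^{\otimes k}\|_1=1$. Each such term has $L^1$ norm at most $\|\partial^\alpha(a_\alpha\chi)\|_1/(k-1)$.

Thus, for all large $k$, we have $G=\pi_1-\pi_0+w$ with $\|w\|_1\le2\varepsilon$ and $\int w=0$.

**Step 4: the ensembles.** Put
$$\nu_1=\frac{[\pi_1+w^+]}{1+\|w\|_1/2},\qquad\nu_0=\frac{[\pi_0+w^-]}{1+\|w\|_1/2}.$$
These are invariant probability measures. Their difference is a multiple of $[G]$, so $P_{\nu_0}=P_{\nu_1}$. Each $\nu_i$ is within $\varepsilon$ of $[\pi_i]$ in total variation.

Under $[\pi_i]$ we have $[F(S)]_{11}=\sum_lO_{1l}^2F(x_l)$. Given $\theta$, the $x_l$ are independent with density $f_{\theta^i+\theta}$. The conditional mean is within $3\varepsilon$ of $\mu_i(F)$. The conditional variance is at most $\mathbb E\sum_lO_{1l}^4=3/(k+2)$. The conclusion follows. □

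## A.2 Proof of Corollary 4.1

For the upper bound, take the best polynomial of degree $m$ and replace each power $S^i$ by $Y_1Y_1^\top\cdots Y_iY_i^\top$.

For the lower bound, apply Theorem 4.1 to the measures in (1) with $r=m$. The density of $N_k(0,S)$ is at most $B^{k/2}$ times that of $N_k(0,I)$, so $\widehat F_{11}$ is integrable under both mixtures. It has the same mean under both. The means of $[F(S)]_{11}$ differ by at least $2E_m(F)-2\varepsilon$. The worst-case bias is therefore at least $E_m(F)-\varepsilon$. □

## A.3 Proof of Proposition 4.1

**Construction.** Let $x_1,\dots,x_s$ list the union of the two supports, and let $w_{il}=\mu_i(\{x_l\})$. Put $A_i=O_i\,\mathrm{diag}(x)O_i^\top$, where $O_i$ is orthogonal with first row $(\sqrt{w_{il}})_l$. Let $\nu_i$ be the law of $A_i\oplus I_{k-s}$ after a Haar rotation of coordinates $2,\dots,k$. Then $[S^{-1}]_{11}=\mu_i(1/x)$.

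Arrange the observations as the columns of a $k\times m$ matrix. Let $y\in\mathbb R^m$ be its first row and $W$ its $m\times m$ Gram matrix. By invariance, the conditional law of the data given $(y,W)$ does not depend on $i$. It suffices to compare the laws of
$$y=\sum_l\sqrt{w_{il}x_l}\,z_l,\qquad W=W'+Q,\qquad Q=\sum_lx_lz_lz_l^\top.$$
Here the $z_l$ are independent $N_m(0,I)$, and $W'$ is an independent standard Wishart matrix with $k-s$ degrees of freedom.

**Conditional moments.** For small symmetric $A$,
$$\mathbb E_i\,e^{\mathrm i\xi^\top y-\mathrm{tr}(AQ)/2}=\prod_l\det(I+x_lA)^{-1/2}\,\exp\Big\{-\frac12\,\xi^\top\!\int x(I+xA)^{-1}\mu_i(dx)\;\xi\Big\}.$$
Derivatives in $A$ at zero of order below $r$ depend on $i$ only through the first $r$ moments of $\mu_i$. Hence $y$ has the same law for $i=0,1$. Moreover, every polynomial in $Q$ of degree below $r$ has the same conditional mean given $y$.

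**Expansion of the Wishart density.** Let $\varpi$ be the density of $W'$. Put $\epsilon_k=k^{-1/2}\log k$ and $k'=k-s-m-1$. Restrict to $\|W-kI\|\le k\epsilon_k$. The complement has probability smaller than any power of $1/k$ under both laws. Define
$$\ell_W(Q)=\frac{\varpi(W-Q)}{\varpi(W)}=\det(I-W^{-1}Q)^{k'/2}\,e^{\mathrm{tr}(Q)/2}\,\mathbf 1\{Q\prec W\}.$$
We have $\|I-k'W^{-1}\|\le C\epsilon_k$. The inequality $\log(1-x)\le-x$ therefore gives $\ell_W(Q)\le e^{C\epsilon_k\|Q\|}$ for all $Q\succeq0$.

On the complex ball $\|Q\|\le1/\epsilon_k$, the function $\ell_W$ extends holomorphically, and
$$\log\ell_W(Q)=\tfrac12\mathrm{tr}\{(I-k'W^{-1})Q\}+O(\|Q\|^2/k)=O(1).\tag{10}$$
Let $t_W$ be its Taylor polynomial of degree $r-1$ at zero. Then, for all $Q\succeq0$,
$$|\ell_W(Q)-t_W(Q)|\le C(\epsilon_k\|Q\|)^re^{C\epsilon_k\|Q\|}.$$
For $\epsilon_k\|Q\|\le1/2$ this is Cauchy's estimate. For larger $Q$ it follows by bounding the two terms separately.

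The conditional density of $W$ given $y$ is $\varpi(W)L_i$, where $L_i=\mathbb E_i\{\ell_W(Q)\mid y\}$. The Taylor polynomials cancel in $L_0-L_1$, so
$$|L_0-L_1|\le\epsilon_k^rM(y),\qquad M(y)=C\sum_i\mathbb E_i\{\|Q\|^re^{C\epsilon_k\|Q\|}\mid y\}.$$
Since $\|Q\|$ has exponential tails, $\mathbb EM(y)^2=O(1)$.

By (10), $L_0\ge c\,\mathbb P_0(\|Q\|\le1/\epsilon_k\mid y)$. This is at least $c/2$ outside a set of $y$ of probability at most $2\mathbb P_0(\|Q\|>1/\epsilon_k)$, which is again smaller than any power of $1/k$. Off the two exceptional sets, use $(\sqrt{L_0}-\sqrt{L_1})^2\le(L_0-L_1)^2/L_0$. Integration gives $H^2\le C\epsilon_k^{2r}$. □

# B Technical proofs for Section 5

**Preliminary construction.** Given $S',S''\in\mathcal S_k$, form $S'\oplus S''$. Replace the first coordinates $x',x''$ of the two summands by $(x'+x'')/\sqrt2$ and $(x'-x'')/\sqrt2$, and call these nodes $p$ and $q$. The result is an admissible spectrum on the complete network with $2k$ nodes. With $\alpha'=[S'^{-1}]_{11}$ and $\alpha''=[S''^{-1}]_{11}$, both in $[1,B]$,
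$$\Theta_{pq}=\frac{\alpha'-\alpha''}2,\qquad\eta=\frac{\alpha''-\alpha'}{\alpha''+\alpha'}.\tag{11}$$
Given $\nu_0,\nu_1$, the **plus prior** draws $(S',S'')$ from $\nu_0\otimes\nu_1$, independently in each block. The **minus prior** uses $\nu_1\otimes\nu_0$.

We also use the following observation. If two priors give the data the same law, any integrable estimator has the same mean under both. Hence, for every $N$,
$$\text{worst-case error}\ \ge\ \tfrac12\,\big|\text{difference of the prior means of the target}\big|.\tag{12}$$

## B.1 Proof of Proposition 5.1

Independence gives the mean. For $Y\sim N(0,S)$ with $S\in\mathcal S_{|U|}$ and a fixed vector $v$,
$$\mathbb E|YY^\top v|^2=v^\top(2S^2+S\,\mathrm{tr}S)v\le(2d+2)|v|^2,\qquad\mathbb E(Y_p\,Y^\top v)^2\le3|v|^2.$$
Apply the second bound to the leftmost factor of $[I_{b,1}\cdots I_{b,i}]_{pq}$, and the first to each remaining factor. The second moment is at most $3(2d+2)^{i-1}$. The blocks are independent, so the variance bound follows. □

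## B.2 Proof of Theorem 5.1

(a) Let $P$ be the best approximation of $1/x$ of degree $r$. Then $\|P(S_{b,U})-S_{b,U}^{-1}\|\le e_r$, and Proposition 5.1 applies.

(b) Part (a) gives $\inf_NR\le e_m$ for every $d$. For the converse, apply Theorem 4.1 to the measures (1) with $F=1/x$, $r=m$ and $k=\lfloor(d+1)/2\rfloor$. The plus and minus priors give the data the same law. By (11), their means of $\bar\Theta$ are within $\varepsilon$ of $-e_m$ and $e_m$. By (12), $\inf_NR\ge e_m-\varepsilon$ for all large $d$.

(c) Put $r=\min(m,\lceil a\rceil)$. Since $r-1<a$, part (a) gives the upper bound. If $r=m$, part (b) gives the lower bound.

Otherwise $r=\lceil a\rceil>a$. Apply Proposition 4.1 to the measures (1) with $F=1/x$ and the same $k$. Under the two priors, $\bar\Theta$ equals $-e_r$ and $e_r$ almost surely. The squared Hellinger distance between the laws of all the data is at most $CN(d^{-1}\log^2d)^r$, which tends to zero. The worst-case error is therefore at least $e_r(1-o(1))$. □

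## B.3 Proof of Proposition 5.2

The upper bound follows from Theorem 5.1(a). If $m\ge d+5$, use the $u\le d+1$ nodes in $\{p\}\cup\mathrm{ne}(p)$. On these nodes, $(m-u-1)(\sum_iY_{b,i}Y_{b,i}^\top)^{-1}$ is a scaled inverse Wishart matrix with finite variance. Its $(p,q)$ entry is unbiased for $[\Theta_b]_{pq}$, so averaging over blocks is uniformly consistent.

For the lower bound, put $s=m+1$ and $\beta=1/B$. On $\Omega=\{Z:0\prec Z\prec I_s\}$ define
$$S=\beta I+(1-\beta)Z,\qquad\varphi=\det Z\,\det(I-Z),\qquad\Pi=\det(\partial)\varphi.$$
The last formula is a matrix Rodrigues formula, of the kind introduced by Herz (1955).

**Integration by parts.** For $h$ smooth near the closure of $\Omega$,
$$\int_\Omega\Pi\,h=(-1)^s\int_\Omega\varphi\,\det(\partial)h.\tag{13}$$
To see this, replace $\varphi$ by $\varphi^u$. When $\mathrm{Re}\,u>s$, the function $\varphi^u\mathbf 1_\Omega$ is $C^s$, so there are no boundary terms. Expand $\det(\partial)$ of the product into complementary minors acting on the two factors. By (5), $\det(\partial)\varphi^u$ equals $\varphi^{u-1}$ times a polynomial in $(u,Z)$. Both sides are thus holomorphic for $\mathrm{Re}\,u>1$ and continuous as $u\downarrow1$. This proves (13).

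By (4), (7) and (13), the measure $\Pi\,dZ$ on $\Omega$, viewed as a measure in $S$, is invisible.

**The size of $\Pi$.** By (5), $\Pi$ has degree $s$ and leading part $(-1)^sb_s(2)\det Z$. Taking $h=\Pi$ in (13) gives
$$\int_\Omega\Pi^2=b_s(1)b_s(2)\int_\Omega\varphi=\frac{(s+1)!\,(s+3)!}{6\cdot4^s}\int_\Omega\varphi.$$
The matrix beta integral (Muirhead 1982, Section 3.3) is $\int_\Omega\varphi^u=\Gamma_s(u+\frac{s+1}2)^2/\Gamma_s(2u+s+1)$, where $\Gamma_s$ is the multivariate gamma function. It yields
$$\frac{\int_\Omega\varphi}{|\Omega|}=\frac{(s+1)!^2}{(2s+2)!}\cdot\frac{(s+2)!\,(s+4)!}{(2s+4)!}\ge\frac{(s+3)(s+4)}{4^{2s+3}}.$$
By Cauchy–Schwarz,
$$\int_\Omega|\Pi|\le4\,(s+1)!\,2^s\int_\Omega\varphi.\tag{14}$$

**The effect on the precision.** Take $h=[S^{-1}]_{11}$ in (13). This is the derivative of $\log\det S$ in $S_{11}$, and it is at least one. By (6) and Jensen's inequality,
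$$\Big|\int_\Omega\Pi\,[S^{-1}]_{11}\Big|=\frac{(1-\beta)^sm!}{2^m}\int_\Omega\varphi\,\frac{[S^{-1}]_{11}}{\det S}\ge\frac{(1-\beta)^sm!}{2^m\,\mathbb E_\varphi\det S}\int_\Omega\varphi.\tag{15}$$
Here $\mathbb E_\varphi$ refers to the density proportional to $\varphi$. This is the matrix beta law with both parameters $M/2$, where $M=s+3$. Its principal minors of order $j$ have mean $\prod_{i=0}^{j-1}(M-i)/(2M-i)$ (Muirhead 1982, Section 3.3).

That product is the probability that $j$ draws without replacement from $M$ white and $M$ black balls are all white. Expanding $\det S$ in principal minors of $Z$ therefore gives $\mathbb E_\varphi\det S=\mathbb E\beta^V$, where $V$ counts the black balls in $s$ draws. Hence $\binom{2M}s\mathbb E_\varphi\det S$ is the coefficient of $z^s$ in $(1+\beta z)^M(1+z)^M$. Bounding this coefficient by evaluation at $z=\beta^{-1/2}$ gives
$$\mathbb E_\varphi\det S\le B^{3/2}(1+\sqrt\beta)^{2s+6}(2s+1)\,4^{-s}.\tag{16}$$

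Since $(1-\beta)/(1+\sqrt\beta)^2=\varrho$, the bounds (14)–(16) give
$$\Big|\int_\Omega\Pi\,[S^{-1}]_{11}\Big|\ge c_B\,m^{-3}\varrho^m\int_\Omega|\Pi|.$$
Use the normalized positive and negative parts of $\Pi\,dZ$ as two priors for $S'$. Take $S''=1$, a scalar, in the construction leading to (11). The network has $m+2$ nodes and degree $m+1$. Now (12) gives the lower bound, after adjusting $c_B$. □

## B.4 Proof of Theorem 5.2

**(a)** Write $S=S_{b,U}$ and $\Theta=S^{-1}$. Since $\Theta-P_r^*(S)=\Theta^{1/2}\{I-SP_r^*(S)\}\Theta^{1/2}$,
$$\big|\Theta_{pq}-[P_r^*(S)]_{pq}\big|\le\kappa_r\sqrt{\Theta_{pp}\Theta_{qq}}.$$
The diagonal entries of $\Theta$ are at least one. So $-[P_r^*(S)]_{pq}$ has the sign of $\eta_b$ and size at least $\kappa-\kappa_r$. By Proposition 5.1 and Chebyshev's inequality, the sign of $-\widehat\Theta_{P_r^*}$ is a valid test once $N\ge Cd^{r-1}$.

The lower bound is trivial for $r=1$. For $r\ge2$, apply Proposition 4.1 to the measures (2) of order $r-1$, with $k=\lfloor(d+1)/2\rfloor$. By (11), the two priors give $\eta_b=\pm\kappa_{r-1}$ almost surely. A valid test requires total variation at least $1/3$. Hence $CN(d^{-1}\log^2d)^{r-1}\ge1/9$.

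**(b), lower bound.** Take the measures (2) of order $m$, and put $v_i=1/\mu_i(1/x)$. By (11) and $\kappa<\kappa_m$, there is $\varepsilon>0$ such that $\eta\ge\kappa$ whenever $|1/\alpha'-v_0|\le2\varepsilon$ and $|1/\alpha''-v_1|\le2\varepsilon$.

Theorem 4.1 gives $\nu_0,\nu_1$ in a fixed dimension $k_0$ with $P_{\nu_0}=P_{\nu_1}$. Under $\nu_i$, the conditional variance $1/[S^{-1}]_{11}\in[0,1]$ has mean within $\varepsilon$ of $v_i$.

Take the direct sum of $L=\lfloor d/(2k_0)\rfloor$ independent draws from $\nu_i$. Replace their $L$ first coordinates by one coordinate, equal to their sum divided by $\sqrt L$. This has three consequences.

* The new covariance is an orthogonal compression of the direct sum, so its spectrum lies in $\mathcal I$.
* The law of $m$ observations is still the same for $i=0,1$.
* The conditional variance of the new coordinate given the others is the average of the $L$ original conditional variances.

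By Hoeffding's inequality, this average is within $2\varepsilon$ of $v_i$ except with probability $2e^{-2L\varepsilon^2}$. Condition each ensemble on that event, and form the plus and minus priors. They are supported on the two hypotheses, and the network has at most $d$ nodes. Their data laws are within $8Ne^{-2L\varepsilon^2}$ in total variation. Thus $N^*\ge e^{cd}$.

**(b), upper bound.** Put $t=2B^2/\kappa$, and let $Y$ be $Y_{b,1}$ restricted to $U$. The statistic $Y_pY_qe^{-t|Y|^2/2}$ is bounded by one. Its mean is
$$\det(I+tS)^{-1/2}\,[(\Theta+tI)^{-1}]_{pq}.$$
Moreover,
$$t^2[(\Theta+tI)^{-1}]_{pq}=-\Theta_{pq}+[\Theta^2(\Theta+tI)^{-1}]_{pq},$$
and the last term has size at most $B^2/t=\kappa/2$. The mean therefore has the sign of $\eta_b$ and size at least $\kappa(1+t)^{-d}/(2t^2)$. Averaging over $e^{Cd}$ blocks gives a valid test. □

## B.5 Proof of Proposition 5.3

For the lower bound, apply Theorem 4.1 to the measures (2) of order $m$. In (11), $\eta$ is a Lipschitz function on $[1,B]^2$. Its means under the plus and minus priors can therefore be made arbitrarily close to $\pm\kappa_m$. Now use (12).

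For the upper bound, put $A=y(S_{b,U})$, with $y$ as in Section 2.2, so that $\|A\|\le1$. For complex $|z|<1$ define
$$K(z)=(1-z^2)\{(1+z^2)I-2zA\}^{-1}=I+2\sum_{i\ge1}z^i\,\mathcal T_i(A).$$
Since $(1+\varrho^2)/(2\varrho)=y(0)$, the matrix $K(\varrho)$ is a positive multiple of $S_{b,U}^{-1}$.

The matrix $K(z)$ has the real orthonormal eigenvectors of $A$. Each of its eigenvalues $\xi$ is an average of two numbers of the form $(1+w)/(1-w)$ with $|w|=|z|$. It follows that $\mathrm{Re}\,\xi>0$ and
$$|\xi|\le\frac{1+|z|^2}{1-|z|^2}\,\mathrm{Re}\,\xi\le\frac{\mathrm{Re}\,\xi}{1-|z|}.$$
The diagonal entries of $K(z)$ thus have positive real part. By Cauchy–Schwarz,
$$|K_{pq}|\le(1-|z|)^{-1}\sqrt{\mathrm{Re}K_{pp}\;\mathrm{Re}K_{qq}}.$$
Consequently $h(z)=-K_{pq}K_{pp}^{-1/2}K_{qq}^{-1/2}$ is holomorphic in the unit disc, is bounded by $(1-|z|)^{-1}$, and satisfies $h(\varrho)=\eta_b$.

Write $h(z)=\sum_ih_iz^i$. Cauchy's estimate on the circle of radius $i/(i+1)$ gives $|h_i|\le3(i+1)$. Therefore
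$$\Big|\eta_b-\sum_{i\le m}h_i\varrho^i\Big|\le\frac{3(m+2)\,\varrho^{m+1}}{(1-\varrho)^2}.$$

We have $K(0)=I$, and the coefficient of $z^i$ in $K$ has degree at most $i$ in the entries of $S_{b,U}$. Products and binomial series preserve this property. Hence $\sum_{i\le m}h_i\varrho^i$ is a polynomial of degree at most $m$ in those entries.

In each of its monomials, replace the $i$th factor by the corresponding entry of $I_{b,i}$. This gives an unbiased estimator of the polynomial, with variance bounded in terms of $d$, $m$ and $B$. Average over blocks and let $N\to\infty$. □
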